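# Turnpike results for dynamic discrete time zero-sum games without a stationary saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained discrete-time two-player zero-sum games with compact metric state spaces, a continuous objective function and pure open-loop strategies. Zaslavski's turnpike theorem for these games assumes a stationary saddle point and an asymptotic turnpike property. We prove a turnpike theorem which needs neither assumption, is stable under small uniform perturbations, and has a set of optimal trajectories as its turnpike. When a stationary saddle point exists, we find a necessary and sufficient condition for Zaslavski's conclusion. We then study the class of all games having approximate saddle points with bounded error on arbitrarily long intervals. If at least one state space has no isolated points, then a generic game of this class has a limit periodic turnpike, and the games with a stationary saddle point are nowhere dense in it. If each state space has an isolated point and at least three points, then the generic turnpike property fails.

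*2020 Mathematics Subject Classification.* 49J99, 91A05, 91A25.

*Key words and phrases.* Approximate solution, closing lemma, dynamic game, generic property, turnpike property, zero-sum game.

## 1. Introduction

A turnpike theorem says that the approximate solutions of a problem on a long interval stay, most of the time, near an object determined by the objective function alone. See [9] for a survey in optimal control, and [2, 4] for Markov games and stochastic differential games. For deterministic discrete-time zero-sum games the theory is due to Zaslavski. He treated convex-concave games in [12, 13] and removed the convexity assumptions in [14]; see also the monograph [15]. In all the results on this model that we know of, a stationary saddle point is assumed or follows from convexity, and it serves as the turnpike. In this paper we remove this restriction.

Let $(X,\rho_X)$ and $(Y,\rho_Y)$ be nonempty compact metric spaces, and let $\mathcal C=C(X\times X\times Y\times Y)$ carry the supremum norm. For $f\in\mathcal C$, integers $a<b$ and sequences $x=\{x_i\}\subset X$, $y=\{y_i\}\subset Y$, put
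$$J^f_{a,b}(x,y)=\sum_{i=a}^{b-1}f(x_i,x_{i+1},y_i,y_{i+1}).$$
The first player minimizes this sum and the second maximizes it. As in [14], given $M\ge0$, the pair $(x,y)$ is *$(f,M)$-good* on $[a,b]$ if
$$J^f_{a,b}(x,y')-M\le J^f_{a,b}(x,y)\le J^f_{a,b}(x',y)+M$$
whenever $x'$ agrees with $x$, and $y'$ with $y$, at $a$ and $b$.

Let $\Sigma=X^{\mathbb Z}\times Y^{\mathbb Z}$, with the product topology. We write $\sigma$ for the shift, $(\sigma x)_i=x_{i+1}$, and put $O(x)=\{\sigma^sx:s\in\mathbb Z\}$. A point is identified with the corresponding constant sequence. Denote by $\mathcal N(f)$ the set of all pairs in $\Sigma$ which are $(f,0)$-good on every interval. We call these pairs *optimal*.

Let $\mathcal A$ be the set of all $f\in\mathcal C$ which have a stationary saddle point, that is, a constant optimal pair $(x_f,y_f)$. This is the class studied in [14]; see Proposition 1.3 there. Put $\lambda=f(x_f,x_f,y_f,y_f)$. The function $f\in\mathcal A$ has the *asymptotic turnpike property* (ATP) if $(x_f,y_f)$ is the only saddle point of $(\xi,\eta)\mapsto f(\xi,\xi,\eta,\eta)$ and
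$$\sup_n\,[J^f_{0,n}(x,y_f)-n\lambda]<\infty\ \Rightarrow\ x_i\to x_f,\qquad \inf_n\,[J^f_{0,n}(x_f,y)-n\lambda]>-\infty\ \Rightarrow\ y_i\to y_f .$$
Theorem 1.8 of [14] says, in an equivalent form, that (ATP) implies the following property.

**(S)** For all $M,\epsilon>0$ there exist $\delta,Q>0$ such that, if $g\in\mathcal A$ and $\|g-f\|\le\delta$, then every $(g,M)$-good pair has at most $Q$ indices $i$ with $\max\{\rho_X(x_i,x_f),\rho_Y(y_i,y_f)\}>\epsilon$.

Theorem 1.9 of [14] says that (ATP) is generic in $\mathcal A$.

Denote by $\mathcal G$ the set of all $f\in\mathcal C$ for which, for some $M$, there are $(f,M)$-good pairs on arbitrarily long intervals. This is the largest class in which one can ask about the behavior of such pairs as the length tends to infinity. It contains $\mathcal A$ and all functions of the form $h_1(\xi,\xi')-h_2(\eta,\eta')$. The next result is proved in Section 2.

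**Proposition 1.1.** *A function $f\in\mathcal C$ belongs to $\mathcal G$ if and only if $\mathcal N(f)\neq\emptyset$. In this case $(f,8\|f\|)$-good pairs exist on every interval and with any prescribed endpoints. The sets $\mathcal G$ and $\mathcal A$ are closed in $\mathcal C$.*

We now define the turnpike. Let $Z$ be a compact metric space and $h\in C(Z\times Z)$. A sequence $\{z_i\}_{i\in\mathbb Z}\subset Z$ is *$h$-calibrated* if there exist $c\in\mathbb R$ and $w\in C(Z)$ such that
$$h(z,z')\ge c+w(z')-w(z)\quad\text{for all }z,z'\in Z,$$
with equality at every $(z_i,z_{i+1})$. By an *invariant measure* we mean a shift-invariant Borel probability measure. For such a measure $m$ on $\Sigma$ put
$$f^m_X(\xi,\xi')=\int f(\xi,\xi',y_0,y_1)\,dm,\qquad f^m_Y(\eta,\eta')=-\int f(x_0,x_1,\eta,\eta')\,dm .$$
Let $\mathcal T(f)$ be the set of all $(x,y)\in\mathcal N(f)$ such that, for some invariant measure $m$ on $\mathcal N(f)$, the sequence $x$ is $f^m_X$-calibrated and $y$ is $f^m_Y$-calibrated. This set is shift-invariant.

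Our first main result makes no assumption on $f$.

**Theorem 1.2.** *Let $f\in\mathcal C$, $\epsilon>0$, and let $L\ge0$ be an integer. Then there exist $\delta,Q>0$ with the following property. Suppose that $g\in\mathcal C$, $\|g-f\|\le\delta$, $M\ge0$, and $(x,y)$ is $(g,M)$-good on $[0,T]$. Then for all integers $i\in[0,T-L]$, with at most $Q(1+M)$ exceptions, there is $(\hat x,\hat y)\in\mathcal T(f)$ such that*
$$\rho_X(x_k,\hat x_k)\le\epsilon,\quad \rho_Y(y_k,\hat y_k)\le\epsilon,\qquad k=i,\dots,i+L. \tag{1.1}$$

Here $\delta$ does not depend on $M$, and $g$ need not belong to $\mathcal A$. The linear growth in $M$ cannot be improved in general, since changing $k$ terms of an optimal pair produces an $(f,8k\|f\|)$-good pair. The proof uses compactness and does not give explicit values of $\delta$ and $Q$.

The next theorem shows that Theorem 1.2 contains Theorem 1.8 of [14]. It also identifies the exact hypothesis for that result.

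**Theorem 1.3.** *Let $f\in\mathcal A$. The following properties are equivalent:*

(i) *$\mathcal T(f)$ contains no pair other than $(x_f,y_f)$;*

(ii) *$\mathcal N(f)=\{(x_f,y_f)\}$;*

(iii) *$f$ has property* (S).

*They follow from* (ATP), *but in general they do not imply it.*

A sequence indexed by $\mathbb Z$ is *limit periodic* if it is a uniform limit of periodic sequences. We say that $f\in\mathcal G$ has the *turnpike property* (TP) if there are limit periodic sequences $x^f\in X^{\mathbb Z}$ and $y^f\in Y^{\mathbb Z}$ for which the following holds.

**(TP)** For each $\epsilon>0$ there exist $\delta,Q>0$ with this property. Let $g\in\mathcal C$, $\|g-f\|\le\delta$, $M\ge0$, and let $(x,y)$ be $(g,M)$-good on $[0,T]$. Then there is a set $E$ of at most $Q(1+M)$ indices such that, for every interval of integers $I\subset[0,T]\setminus E$, there are $s,t\in\mathbb Z$ with
$$\rho_X(x_i,x^f_{i+s})\le\epsilon,\quad\rho_Y(y_i,y^f_{i+t})\le\epsilon\qquad\text{for all }i\in I .$$

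Thus each player follows one trajectory throughout $I$, however long $I$ is, and the phases change only a bounded number of times. Our second main result is the following.

**Theorem 1.4.** *Assume that at least one of the spaces $X$, $Y$ has no isolated points. Then there is a countable intersection $\mathcal F$ of open everywhere dense subsets of $\mathcal G$ such that every $f\in\mathcal F$ has* (TP). *For $f\in\mathcal F$ all the pairs $(\sigma^sx^f,\sigma^ty^f)$ are optimal, and no periodic pair is optimal. In particular, $\mathcal A$ is nowhere dense in $\mathcal G$.*

This is the counterpart for $\mathcal G$ of Theorem 1.9 of [14]. It does not imply that theorem, which concerns the nowhere dense subset $\mathcal A$. The assumption on the spaces is sharp in the following sense.

**Theorem 1.5.** *Assume that each of the spaces $X$, $Y$ has an isolated point and contains at least three points. Then there is a nonempty open subset of $\mathcal G$ in which no function has* (TP).

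So, for spaces with at least three points, (TP) is generic in $\mathcal G$ if and only if one of them has no isolated points.

Several of our tools come from the one-player theory. Calibrated trajectories go back to Leizarowitz [5], Mañé [6] and Fathi [3]; a version for policies in mean-payoff games appears in [1]. Bounding the number of exceptional times is the measure-turnpike point of view of [8]. Generic nonstationary turnpikes for one player were obtained in [11]. From [11, 14] we take the form of the Baire category argument and the device of penalizing the distance to a chosen trajectory.

The main new step is a closing lemma for games (Lemma 6.2). With one player, it is enough to close up a recurrent minimizer. With two players, both closed trajectories must be exactly optimal against each other in every relative phase, and for period $N$ this imposes $N^2$ equations on the perturbation. A second new step (Lemma 6.3) is needed when only one space lacks isolated points. There we give one player detours which force the opponent onto a prescribed periodic trajectory.

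Section 3 contains auxiliary results. Theorems 1.2 and 1.3 are proved in Sections 4 and 5. Periodic optimal pairs are constructed in Section 6, and Theorems 1.4 and 1.5 are proved in Sections 7 and 8.

## 2. Proof of Proposition 1.1

Put
$$\Gamma^f_{a,b}(x,y)=\max_{y'}J^f_{a,b}(x,y')-\min_{x'}J^f_{a,b}(x',y),$$
where $x'$ and $y'$ agree with $x$ and $y$ at $a$ and $b$. This is a nonnegative continuous function of $(x,y)$. It is at most $2M$ on $(f,M)$-good pairs, and it vanishes exactly on $(f,0)$-good pairs. Concatenating competitors gives the first of the inequalities
$$\Gamma^f_{a,b}+\Gamma^f_{b,c}\le\Gamma^f_{a,c}\quad(a<b<c),\qquad |\Gamma^f_{a,b}-\Gamma^g_{a,b}|\le2(b-a)\|f-g\|, \tag{2.1}$$
and the second is immediate. Consequently,
$$\text{the set }\{(f,x,y):(x,y)\in\mathcal N(f)\}\text{ is closed in }\mathcal C\times\Sigma. \tag{2.2}$$

Let $f\in\mathcal G$. By (2.1), an $(f,M)$-good pair on an interval of length at least $2k^2$ has a subinterval of length $2k$ on which $\Gamma^f\le 2M/k$. Translate this subinterval to $[-k,k]$ and extend the pair arbitrarily to $\mathbb Z$. Any limit point as $k\to\infty$ belongs to $\mathcal N(f)$. The converse is obvious.

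Changing the endpoints of one or both sequences changes $J^f_{a,b}$ by at most $4\|f\|$. Hence an optimal pair with its endpoints changed is $(f,8\|f\|)$-good. Finally, $\mathcal G$ and $\mathcal A$ are closed by (2.2) and the compactness of $\Sigma$. Proposition 1.1 is proved.

## 3. Auxiliary results

We use the following standard facts about a homeomorphism of a compact metric space [10]. Every nonempty compact invariant set carries an invariant measure and contains a minimal set. On a minimal set, every invariant measure has full support and every point is recurrent.

**Lemma 3.1.** *For $f\in\mathcal G$ there is a number $\lambda(f)$ such that, for all $(x,y)\in\mathcal N(f)$, all $a<b$ and all sequences $x',y'$,*
$$J^f_{a,b}(x,y')-12\|f\|\le(b-a)\lambda(f)\le J^f_{a,b}(x',y)+12\|f\| .$$

*Proof.* Write $J=J^f_{a,b}$ and $c=4\|f\|$. Adjusting endpoints gives
$$J(x,y')-c\le J(x,y)\le J(x',y)+c$$
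for arbitrary $x',y'$. If also $(\tilde x,\tilde y)\in\mathcal N(f)$, then $J(x,y)\le J(\tilde x,y)+c\le J(\tilde x,\tilde y)+2c$, and the same holds with the two pairs exchanged. Integrate over $(\tilde x,\tilde y)$ with respect to a fixed invariant measure $m$ on $\mathcal N(f)$. This gives $|J(x,y)-(b-a)\lambda(f)|\le2c$ with $\lambda(f)=\int J^f_{0,1}\,dm$, and the lemma follows. □

The next lemma is a form of the classical representation formula of [5].

**Lemma 3.2.** *Let $Z$ be a compact metric space and $h\in C(Z\times Z)$. There exist $c\in[-\|h\|,\|h\|]$ and $w\in C(Z)$ with $\min w=0$ and*
$$|w(z')-w(z'')|\le\max_z|h(z,z')-h(z,z'')|\quad\text{for all }z',z''\in Z, \tag{3.1}$$
*such that $\theta(z,z')=h(z,z')-c-w(z')+w(z)$ is nonnegative and has the following property. If an $N$-periodic sequence $\{z_i\}$ minimizes $\sum_{i=0}^{N-1}h(z_i,z_{i+1})$ among $N$-periodic sequences up to an error $R$, then*
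$$\sum_{i=0}^{N-1}\theta(z_i,z_{i+1})\le R+4\|h\|.$$

*Proof.* Fix $z_*\in Z$ and put $(Kw)(z')=\min_z[w(z)+h(z,z')]$. The functions which satisfy (3.1) and vanish at $z_*$ form a compact convex set. The continuous map $w\mapsto Kw-(Kw)(z_*)$ sends this set into itself. By Schauder's theorem, $Kw=w+c$ for some $w$ and $c$, and we add a constant to $w$ so that $\min w=0$.

Then $|c|\le\|h\|$, $0\le w\le2\|h\|$ and $0\le\theta\le4\|h\|$. For each $z'$ there is $z$ with $\theta(z,z')=0$. Going backwards, we obtain an $N$-periodic sequence on which $\theta$ vanishes at all but at most one step of each period. Over a period, the sums of $h$ and $\theta$ differ by the constant $Nc$. This proves the last assertion. □

**Lemma 3.3.** *Let $\bar z$ be a periodic sequence in $Z$, and let $\alpha\ge0$ be a continuous function on $Z\times Z$ whose zero set is $E=\{(\bar z_i,\bar z_{i+1}):i\in\mathbb Z\}$. Suppose that $h\in C(Z\times Z)$, $v\in C(Z)$, $\lambda\in\mathbb R$ and*
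$$h(z,z')\ge\lambda+v(z')-v(z)+\alpha(z,z'),$$
*with equality on $E$. Then every $h$-calibrated sequence satisfies $(z_i,z_{i+1})\in E$ for all $i$.*

*Proof.* Let $c$ and $w$ calibrate $\{z_i\}$. Summing over a period of $\bar z$ gives $c\le\lambda$. Summing over long pieces of $\{z_i\}$ gives $c\ge\lambda$. Hence $c=\lambda$, and the inequality for $w$ is an equality on $E$. So $\psi=w-v$ takes a single value $\psi_*$ on the points $\bar z_i$. Moreover,
$$\psi(z_{i+1})-\psi(z_i)\ge\alpha(z_i,z_{i+1})\ge0 .$$
Since $\psi$ is bounded, $\alpha(z_i,z_{i+1})\to0$ as $i\to\pm\infty$. Therefore the nondecreasing sequence $\psi(z_i)$ tends to $\psi_*$ in both directions. It is thus constant, and $\alpha(z_i,z_{i+1})=0$ for all $i$. □

## 4. Proof of Theorem 1.2

Suppose that the theorem is false. Then for each $n\ge16$ there are $g_n\in\mathcal C$ with $\|g_n-f\|\le1/n$, and a $(g_n,M_n)$-good pair $(x^n,y^n)$ on $[0,T_n]$, with more than $n(1+M_n)$ exceptional indices. Extend the pair to $\mathbb Z$ with period $N_n=T_n+1$. Put
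$$B=\|f\|+1,\qquad M_n'=M_n+6B\le6B(1+M_n).$$
Note that $N_n>n(1+M_n)$. Write $J_n=J^{g_n}_{0,N_n}$. Adjusting the endpoints on $[0,T_n]$ and estimating the last summand, we get
$$J_n(x^n,y')-M_n'\le J_n(x^n,y^n)\le J_n(x',y^n)+M_n'\quad\text{for all }x',y'. \tag{4.1}$$

*Step 1: the limit measure.* By (4.1) and periodicity, $\Gamma^{g_n}_{a,a+N_n}(x^n,y^n)\le2M_n'$ for every $a$. Let $4k\le N_n$. Divide the intervals $[i-k,i+k]$, $0\le i<N_n$, into $4k$ families, according to the residue of $i$ modulo $2k$ and to whether $i<N_n/2$. The intervals of one family do not overlap and lie in an interval of length $N_n$. By (2.1),
$$\sum_{i=0}^{N_n-1}\Gamma^{g_n}_{i-k,i+k}(x^n,y^n)\le8kM_n'. \tag{4.2}$$

Let $m_n$ be the average of the Dirac measures at the pairs $\sigma^i(x^n,y^n)$, $0\le i<N_n$. Along a subsequence, $m_n$ converges weakly to an invariant measure $m$. Since $M_n'/N_n\to0$, (2.1) and (4.2) give $\int\Gamma^f_{-k,k}\,dm=0$ for every $k$. Thus $m$ is carried by $\mathcal N(f)$.

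*Step 2: the averaged problems.* Put $h_n=(g_n)^{m_n}_X$. These functions are equicontinuous and converge pointwise, hence uniformly, to $f^m_X$. For every $N_n$-periodic sequence $x'$,
$$\sum_{i=0}^{N_n-1}h_n(x'_i,x'_{i+1})=\frac1{N_n}\sum_{s=0}^{N_n-1}J_n(x',\sigma^sy^n)=\frac1{N_n}\sum_{s=0}^{N_n-1}J_n(\sigma^{-s}x',y^n).$$
By (4.1), the last expression is always at least $J_n(x^n,y^n)-M_n'$. For $x'=x^n$, the middle expression is at most $J_n(x^n,y^n)+M_n'$. So Lemma 3.2 applies to $h_n$ and $x^n$ with $R=2M_n'$. It gives $c_n,w_n,\theta_n$ with
$$\sum_{i=0}^{N_n-1}\theta_n(x^n_i,x^n_{i+1})\le2M_n'+4B\le3M_n'. \tag{4.3}$$
By (3.1) and the Arzelà–Ascoli theorem, we may assume that $c_n\to c$ and $w_n\to w$ uniformly. Then $\theta_n$ converges uniformly to
$$\theta(\xi,\xi')=f^m_X(\xi,\xi')-c-w(\xi')+w(\xi)\ge0 .$$
Exchanging the players, we obtain functions $\theta_n'\to\theta'$ on $Y\times Y$ which play the same role for $f^m_Y$ and satisfy the analogue of (4.3) along $y^n$.

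*Step 3: choice of an exceptional index.* Put $k_n=\lfloor\sqrt n\rfloor$, so that $4k_n\le N_n$, and let
$$e_n(i)=\Gamma^{g_n}_{i-k_n,i+k_n}(x^n,y^n)+\sum_{j=i-k_n}^{i+k_n-1}\big[\theta_n(x^n_j,x^n_{j+1})+\theta_n'(y^n_j,y^n_{j+1})\big].$$
By (4.2) and (4.3), $\sum_{i=0}^{N_n-1}e_n(i)\le20k_nM_n'$. Hence some exceptional index $i_n$ satisfies $e_n(i_n)\le120B/\sqrt n$.

Along a subsequence, $\sigma^{i_n}(x^n,y^n)$ converges to a pair $(\hat x,\hat y)$. By (2.1), this pair is optimal. Also $\theta$ vanishes along $\hat x$ and $\theta'$ vanishes along $\hat y$. Therefore $(\hat x,\hat y)\in\mathcal T(f)$. For large $n$ in the subsequence, (1.1) holds at $i_n$ with the pair $\sigma^{-i_n}(\hat x,\hat y)\in\mathcal T(f)$. This contradicts the choice of $i_n$. Theorem 1.2 is proved.

## 5. Proof of Theorem 1.3

Subtracting a constant, assume that $f(x_f,x_f,y_f,y_f)=0$. Then $\lambda(f)=0$. Put $c=12\|f\|$. Clearly (ii) implies (i), and (i) implies (iii) by Theorem 1.2 with $L=0$.

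*(iii) implies (ii).* Let $(x,y)\in\mathcal N(f)$. By (S) with $g=f$, we have $(x_i,y_i)\to(x_f,y_f)$ as $i\to\pm\infty$. By shift invariance and the symmetry between the players, it is enough to show that $x_0=x_f$.

Fix $r>0$ and a natural number $q$, and put
$$g(\xi,\xi',\eta,\eta')=f(\xi,\xi',\eta,\eta')-r\rho_Y(\eta,y_f).$$
The pair $(x_f,y_f)$ is optimal for $g$, so $g\in\mathcal A$. Let $x^n$ be the $2n$-periodic sequence which agrees with $x$ on $[-n,n)$, and let $I_n=[-n,(2q-1)n]$. We claim that, for large $n$,
$$J^g_{I_n}(x^n,y')\le2c+1\quad\text{for all }y'. \tag{5.1}$$

Let $\omega(t)$ be the largest change of $f$ when each argument moves by at most $t$. Choose $t>0$ with $8q\,\omega(2t)<1$. By Lemma 3.1, $J^f_{I_n}(x^n,y')\le q(c+2\|f\|)$. We may assume that $J^g_{I_n}(x^n,y')>0$. Then the sum of $\rho_Y(y_i',y_f)$ over the $q$ periods is at most $R=q(c+2\|f\|)/r$.

Fix an integer $l>R/t$. In the $j$-th period choose $a_j$ among the first $l$ indices and $b_j$ among the last $l$ indices so that $y'_{a_j}$ and $y'_{b_j}$ are within $t$ of $y_f$. These indices cut $I_n$ into pieces of three kinds. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $y'$.

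- Consider $[a_j,b_j]$, translated into $[-n,n)$. For large $n$, the endpoints of $x$, $y$ and $y'$ are within $t$ of $x_f$ or $y_f$. We use the optimality of $(x,y)$ twice and that of $(x_f,y_f)$ once, adjusting endpoints each time:
$$J^f(x,y')\le J^f(x,y)+2\omega(2t)\le J^f(x_f,y)+4\omega(2t)\le6\omega(2t).$$
- The interval $[b_j,a_{j+1}]$ has length at most $2l$, and $x^n\to x_f$ uniformly on it. Its contribution is at most $J^f(x_f,y')+o(1)\le2\omega(2t)+o(1)$.
- For the same reason and by Lemma 3.1, each of the two end pieces contributes at most $c+o(1)$.

Adding these bounds and using $g\le f$, we obtain (5.1).

By Lemma 3.1, $J^g_{I_n}(x',y_f)=J^f_{I_n}(x',y_f)\ge-c$ for all $x'$. Together with (5.1), this shows that $(x^n,y_f)$ is $(g,3c+1)$-good on $I_n$. The sequence $x^n$ takes the value $x_0$ at least $q$ times there. Since $r$ and $q$ are arbitrary and $3c+1$ depends on neither, (S) forces $x_0=x_f$.

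*(ATP) implies (i).* By Lemma 3.1 and (ATP), every optimal pair converges to $(x_f,y_f)$ as $i\to\infty$. Hence the only invariant measure $m$ on $\mathcal N(f)$ is the Dirac measure at $(x_f,y_f)$, and $f^m_X=f(\cdot,\cdot,y_f,y_f)$.

Let $(x,y)\in\mathcal T(f)$. The set of limit points of $\sigma^{-n}(x,y)$, $n\to\infty$, carries an invariant measure, so it contains $(x_f,y_f)$. Thus there are $a_k<0<b_k$ with $x_{a_k},x_{b_k}\to x_f$. Since $x_i\to x_f$, the constant in the calibration of $x$ is $0$. Therefore
$$J^f_{a_k,b_k}(x,y_f)=w(x_{b_k})-w(x_{a_k})\to0 .$$
Replace the endpoints of these pieces by $x_f$. After passing to a subsequence, we get loops through $x_f$ and $x_0$ whose costs against $y_f$ are at most $2^{-k}$. By Lemma 3.1, the concatenation of these loops has partial sums at most $1+c+4\|f\|$. It visits $x_0$ infinitely often, so (ATP) gives $x_0=x_f$. By shift invariance and symmetry, (i) holds.

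Finally, let $X=Y=[-1,1]$ and $f(\xi,\xi',\eta,\eta')=\xi\eta$. In an optimal pair each $(x_i,y_i)$ is a saddle point of $\xi\eta$, so $\mathcal N(f)=\{(0,0)\}$. But $f(\cdot,\cdot,0,0)\equiv0$, so (ATP) fails. Theorem 1.3 is proved.

## 6. Periodic optimal pairs

Let $f\in\mathcal C$. A *system of potentials* for $f$ consists of a number $\lambda$ and sequences $x_i\in X$, $y_i\in Y$, $u_i\in C(Y)$, $v_i\in C(X)$, $i\in\mathbb Z$, such that for all values of the arguments
$$f(x_i,x_{i+1},\eta,\eta')\le\lambda+u_{i+1}(\eta')-u_i(\eta), \tag{6.1}$$
$$f(\xi,\xi',y_j,y_{j+1})\ge\lambda+v_{j+1}(\xi')-v_j(\xi), \tag{6.2}$$
$$u_i(y_j)-v_j(x_i)=d(i-j)\quad\text{for some function }d:\mathbb Z\to\mathbb R. \tag{6.3}$$
By (6.3), the right-hand sides of (6.1) and (6.2) coincide at $(x_i,x_{i+1},y_j,y_{j+1})$. So both inequalities are equalities there. Summing them over an interval shows that
$$O(x)\times O(y)\subset\mathcal N(f). \tag{6.4}$$

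**Lemma 6.1.** *Every $f\in\mathcal G$ has a system of potentials for which the families $\{u_i\}$ and $\{v_i\}$ are relatively compact and the sequence $\{(x_i,y_i,u_i,v_i)\}$ is a recurrent point of the shift.*

*Proof.* Assume without loss of generality that $\lambda(f)=0$. Take $(x,y)\in\mathcal N(f)$ and put
$$u_i(\eta)=\sup\{J^f_{a,i}(x,y'):a<i,\ y'_i=\eta\},\qquad v_j(\xi)=\inf\{J^f_{a,j}(x',y):a<j,\ x'_j=\xi\}.$$
These functions are uniformly bounded by Lemma 3.1, and equicontinuous because $f$ is uniformly continuous. They satisfy (6.1) and (6.2) with $\lambda=0$. Let $K_1\subset C(Y)$ and $K_2\subset C(X)$ be the compact closures of the two families.

The sequences in $(X\times K_1)^{\mathbb Z}$ which satisfy (6.1) form a nonempty compact invariant set. Let $Z_1$ be a minimal subset of it. In the same way choose a minimal set $Z_2\subset(Y\times K_2)^{\mathbb Z}$ of sequences satisfying (6.2).

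On $Z_1\times Z_2$ consider the continuous function $D=u_0(y_0)-v_0(x_0)$. By (6.1) and (6.2),
$$v_1(x_1)-v_0(x_0)\le f(x_0,x_1,y_0,y_1)\le u_1(y_1)-u_0(y_0).$$
Thus $D\circ\sigma\ge D$, where $\sigma$ shifts both factors. The product of invariant measures on $Z_1$ and $Z_2$ is invariant and has full support. The function $D\circ\sigma-D$ has integral zero with respect to it, and so vanishes identically.

The two factors may be shifted independently within $Z_1\times Z_2$. Hence every point of $Z_1\times Z_2$ satisfies (6.3). It remains to choose a point in a minimal subset of $Z_1\times Z_2$. □

**Lemma 6.2.** *Assume that $X$ has no isolated points. Let $f\in\mathcal G$, $\epsilon>0$, and let $n$ be a natural number. Then there are $N\ge n$ and $g\in\mathcal C$ with $\|g-f\|\le9\epsilon$ such that $g$ has an $N$-periodic system of potentials $(\bar x,\bar y,\bar u,\bar v)$ in which $\bar x_0,\dots,\bar x_{N-1}$ are distinct.*

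*Proof.* Take the system given by Lemma 6.1. Choose $t>0$ so that $f$ and all the $v_j$ change by at most $\epsilon$ when each argument moves by at most $2t$. By recurrence, there is $N\ge n$ with
$$\rho_X(x_N,x_0)\le t,\quad\rho_Y(y_N,y_0)\le t,\quad\|u_N-u_0\|\le\epsilon,\quad\|v_N-v_0\|\le\epsilon .$$
By (6.3), for every integer $k$,
$$|d(k+N)-d(k)|\le|u_N(y_{-k})-u_0(y_{-k})|+|v_{-k}(x_N)-v_{-k}(x_0)|\le2\epsilon. \tag{6.5}$$

For $0\le i<N$ choose distinct points $\bar x_i$ with $\rho_X(\bar x_i,x_i)\le t$. For the same $i$ put $\bar y_i=y_i$, $\bar u_i=u_i$ and $\bar d(i)=d(i)$. Extend all four sequences with period $N$. By (6.3) and (6.5), for $0\le i,j<N$,
$$|\bar u_i(\bar y_j)-\bar d(i-j)-v_j(\bar x_i)|\le|d(i-j)-\bar d(i-j)|+|v_j(x_i)-v_j(\bar x_i)|\le3\epsilon .$$
Since the points $\bar x_i$ are distinct, Tietze's theorem gives $\bar v_j\in C(X)$, $0\le j<N$, such that $\|\bar v_j-v_j\|\le3\epsilon$ and
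$$\bar u_i(\bar y_j)-\bar v_j(\bar x_i)=\bar d(i-j). \tag{6.6}$$
Extend $\bar v_j$ with period $N$. Then (6.6) holds for all integers $i,j$. Put
$$U_i(\eta,\eta')=\lambda+\bar u_{i+1}(\eta')-\bar u_i(\eta),\qquad V_j(\xi,\xi')=\lambda+\bar v_{j+1}(\xi')-\bar v_j(\xi).$$

For $0\le i\le N$ we have $\rho_X(\bar x_i,x_i)\le2t$, $\rho_Y(\bar y_i,y_i)\le t$, $\|\bar u_i-u_i\|\le\epsilon$ and $\|\bar v_i-v_i\|\le4\epsilon$. Hence (6.1), (6.2) and (6.6) give, for all $i,j$,
$$f(\bar x_i,\bar x_{i+1},\cdot,\cdot)\le U_i+3\epsilon,\qquad f(\cdot,\cdot,\bar y_j,\bar y_{j+1})\ge V_j-9\epsilon,\qquad U_i(\bar y_j,\bar y_{j+1})=V_j(\bar x_i,\bar x_{i+1}). \tag{6.7}$$

Define two functions of $(\xi,\xi',\eta,\eta')$:

- $g_-$ is the maximum of $f-9\epsilon$ and of the numbers $V_j(\xi,\xi')$ for which $(\bar y_j,\bar y_{j+1})=(\eta,\eta')$;
- $g_+$ is the minimum of $f+9\epsilon$ and of the numbers $U_i(\eta,\eta')$ for which $(\bar x_i,\bar x_{i+1})=(\xi,\xi')$.

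The function $g_-$ is upper semicontinuous, $g_+$ is lower semicontinuous, and $g_-\le g_+$ by (6.7). On a metric space, a continuous function can be inserted between two such functions (the Hahn–Katětov–Tong theorem; see [7]). Any continuous $g$ with $g_-\le g\le g_+$ has the required properties. □

**Lemma 6.3.** *Assume that $X$ has no isolated points. Let $g_0\in\mathcal C$ have an $N$-periodic system of potentials $(\bar x,\bar y,\bar u,\bar v)$ in which $\bar x_0,\dots,\bar x_{N-1}$ are distinct, and let $r>0$. Then there is $g\in\mathcal G$ such that $\|g-g_0\|\le2r$ and $\mathcal T(g)\subset O(\bar x)\times O(\bar y)$.*

*Proof.* Put $P=O(\bar x)\times O(\bar y)$. Choose continuous functions $\alpha:X\times X\to[0,1]$ and $\gamma:Y\times Y\to[0,1]$ whose zero sets are $\{(\bar x_i,\bar x_{i+1})\}$ and $\{(\bar y_j,\bar y_{j+1})\}$. Let $g_1=g_0+r\alpha-r\gamma$.

The sequence $\bar y$ may visit a point several times in one period. So the penalty $\gamma$ does not by itself single out $\bar y$, and we add a further perturbation.

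*Step 1: detours.* Let $F$ be the finite set of values of $\bar y$. Let $W$ be the set of words $\zeta=(\zeta_1,\dots,\zeta_{N+1})\in F^{N+1}$ which do not occur as blocks of consecutive terms of $\bar y$. For each $\iota=(s,\zeta)\in\{0,\dots,N-1\}\times W$ choose a path $z^\iota_0,\dots,z^\iota_{N+2}$ in $X$ with $z^\iota_0=\bar x_s$ and $z^\iota_{N+2}=\bar x_{s+N+2}$, so close to $\sigma^s\bar x$ that
$$J^{g_1}_{0,N+2}(z^\iota,y)<J^{g_1}_{0,N+2}(\sigma^s\bar x,y)+r\quad\text{for all }y. \tag{6.8}$$
As $X$ has no isolated points, we can make the points $z^\iota_k$, $1\le k\le N+1$, of all these paths distinct from each other and from the points $\bar x_i$.

For $1\le k\le N+1$ choose continuous functions $\phi^\iota_k:X\to[0,1]$ with $\phi^\iota_k(z^\iota_k)=1$, whose supports are pairwise disjoint and contain no $\bar x_i$. Put $\phi^\iota_0\equiv1$. For $\eta\in F$ choose a continuous function $\chi_\eta:Y\to[0,1]$ which equals $1$ at $\eta$ and $0$ on the rest of $F$. Define
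$$p(\xi,\xi',\eta,\eta')=\sum_{\iota=(s,\zeta)}\Big(\sum_{k=1}^{N+1}\big[\phi^\iota_k(\xi')-\phi^\iota_{k-1}(\xi)\chi_{\zeta_k}(\eta')\big]^+-\phi^\iota_{N+1}(\xi)\Big),$$
and let $g=g_1+rp$. Since the supports are disjoint, $|p|\le1$. Thus $\|g-g_0\|\le2r$. Also $p(\bar x_i,\bar x_{i+1},\cdot,\cdot)=0$.

Suppose that $(y_1,\dots,y_{N+1})=\zeta$. Along $(z^\iota,y)$, the function $p$ is $0$ at the first $N+1$ steps and $-1$ at the last step. By (6.8),
$$J^g_{0,N+2}(z^\iota,y)<J^g_{0,N+2}(\sigma^s\bar x,y). \tag{6.9}$$

*Step 2: the detours do not pay against $\bar y$.* For $\iota=(s,\zeta)$, put $e^\iota_{k,j}=0$ if $(\bar y_{j-k+1},\dots,\bar y_j)=(\zeta_1,\dots,\zeta_k)$, and $e^\iota_{k,j}=1$ otherwise. In particular, $e^\iota_{0,j}=0$ and $e^\iota_{N+1,j}=1$. For $1\le k\le N+1$ we have
$$\big[\phi^\iota_k(\xi')-\phi^\iota_{k-1}(\xi)\chi_{\zeta_k}(\bar y_{j+1})\big]^+\ge\phi^\iota_k(\xi')e^\iota_{k,j+1}-\phi^\iota_{k-1}(\xi)e^\iota_{k-1,j}.$$
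Indeed, if $e^\iota_{k,j+1}=0$, the right-hand side is nonpositive. If $e^\iota_{k,j+1}=1$, then either $\bar y_{j+1}\ne\zeta_k$ or $e^\iota_{k-1,j}=1$, and in both cases $\chi_{\zeta_k}(\bar y_{j+1})\le e^\iota_{k-1,j}$. Summing over $k$ and $\iota$ gives
$$p(\xi,\xi',\bar y_j,\bar y_{j+1})\ge\psi_{j+1}(\xi')-\psi_j(\xi),\qquad\text{where }\psi_j=\sum_\iota\sum_{k=1}^{N+1}e^\iota_{k,j}\phi^\iota_k .$$

Put $\hat v_j=\bar v_j+r\psi_j$. Then
$$g(\bar x_i,\bar x_{i+1},\eta,\eta')\le\lambda+\bar u_{i+1}(\eta')-\bar u_i(\eta)-r\gamma(\eta,\eta'), \tag{6.10}$$
$$g(\xi,\xi',\bar y_j,\bar y_{j+1})\ge\lambda+\hat v_{j+1}(\xi')-\hat v_j(\xi)+r\alpha(\xi,\xi'). \tag{6.11}$$
Since $\psi_j(\bar x_i)=0$, the sequences $(\bar x,\bar y,\bar u,\hat v)$ form an $N$-periodic system of potentials for $g$. Hence $P\subset\mathcal N(g)$ and $g\in\mathcal G$. Moreover, (6.10) and (6.11) are equalities at every $(\bar x_i,\bar x_{i+1},\bar y_j,\bar y_{j+1})$.

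*Step 3: an optimal pair of $g$ along which $\alpha$ and $\gamma$ vanish belongs to $P$.* Let $(x,y)$ be such a pair. Since $\bar x_0,\dots,\bar x_{N-1}$ are distinct, $x\in O(\bar x)$. Also $y\in F^{\mathbb Z}$. By (6.9) and optimality, no word of $W$ occurs in $y$. So every block of $N+1$ consecutive terms of $y$ occurs in $\bar y$. It follows that $y$ is $N$-periodic and that $y\in O(\bar y)$.

*Step 4: the set $\mathcal T(g)$.* Let $(x,y)\in\mathcal N(g)$. Lemma 3.1 gives $J^g_{a,b}(x,\bar y)\le J^g_{a,b}(\bar x,y)+24\|g\|$. By (6.10) and (6.11), the sum
$$\sum_{i\in\mathbb Z}\big[\alpha(x_i,x_{i+1})+\gamma(y_i,y_{i+1})\big]$$
is therefore bounded by a constant independent of $(x,y)$. So $\alpha$ and $\gamma$ have integral zero with respect to every invariant measure $m$ on $\mathcal N(g)$. By Step 3, $m$ is carried by $P$. Its marginals are then the uniform measures on $O(\bar x)$ and $O(\bar y)$.

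Average (6.11) over $j$. With $v=N^{-1}\sum_{j=0}^{N-1}\hat v_j$, we get
$$g^m_X(\xi,\xi')\ge\lambda+v(\xi')-v(\xi)+r\alpha(\xi,\xi'),$$
with equality where $\alpha=0$. By Lemma 3.3, $\alpha$ vanishes along every $g^m_X$-calibrated sequence. In the same way, (6.10) shows that $\gamma$ vanishes along every $g^m_Y$-calibrated sequence. Step 3 now gives $\mathcal T(g)\subset P$. □

## 7. Proof of Theorem 1.4

**Lemma 7.1.** *Let $X$ and $Y$ be arbitrary compact metric spaces. If $f$ has* (TP) *and $(x,y)\in\mathcal N(f)$ is periodic, then $x^f\in O(x)$ and $y^f\in O(y)$.*

*Proof.* Let $\epsilon>0$, and choose a periodic sequence $\tilde x$ uniformly within $\epsilon$ of $x^f$. By (TP) with $g=f$ and $M=0$, some shift of $x$ is within $\epsilon$ of $x^f$ on an interval longer than a common period of $x$ and $\tilde x$. This shift is then within $2\epsilon$ of $\tilde x$ everywhere, and so within $3\epsilon$ of $x^f$ everywhere. Since $O(x)$ is finite and $\epsilon$ is arbitrary, $x^f\in O(x)$. The proof for $y$ is the same. □

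Exchanging the players if necessary, assume that $X$ has no isolated points. Let $\mathcal E_n$ be the set of all $g\in\mathcal G$ such that
$$\mathcal T(g)\subset P_g:=O(\bar x)\times O(\bar y)$$
for some periodic sequences $\bar x,\bar y$, where $\bar x$ takes at least $n$ values. By Lemmas 6.2 and 6.3, $\mathcal E_n$ is dense in $\mathcal G$.

For $g\in\mathcal E_n$ fix such sequences and a common period $N$. Choose $\epsilon_{g,n}\in(0,1/n)$ so that distinct values of $\bar x$, and distinct values of $\bar y$, are more than $2\epsilon_{g,n}$ apart. Let $\delta_{g,n}$ and $Q_{g,n}$ be given by Theorem 1.2 for the function $g$, the accuracy $\epsilon_{g,n}$ and $L=N$.

Call an index $i$ *regular* for a pair if the pair is defined on $[i,i+N]$ and both its components are within $\epsilon_{g,n}$ of an element of $P_g$ there. If $i$ and $i+1$ are regular, the two corresponding elements of $P_g$ agree on $[i+1,i+N]$. By periodicity they coincide. Thus the following holds.

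**(P)** On any interval of regular indices, the pair is within $\epsilon_{g,n}$ of a single element of $P_g$.

Put
$$\mathcal F=\bigcap_{n=1}^\infty\ \bigcup_{g\in\mathcal E_n}\{f\in\mathcal G:\|f-g\|<\delta_{g,n}\}.$$
Each of the unions is open and dense in $\mathcal G$.

Let $f\in\mathcal F$. Let $x^f$ and $y^f$ be the sequences of points given by Lemma 6.1. The pair $(x^f,y^f)$ is recurrent, and all the pairs $(\sigma^sx^f,\sigma^ty^f)$ are optimal by (6.4).

Fix $n$, and take $g\in\mathcal E_n$ with $\|f-g\|<\delta_{g,n}$. By Theorem 1.2 with $M=0$, at most $Q_{g,n}$ integers are irregular for $(x^f,y^f)$. Irregularity of a given index is an open condition on $\Sigma$. So, by recurrence, one irregular index would produce infinitely many. Hence all indices are regular, and (P) shows that
$$(x^f,y^f)\text{ is uniformly within }\epsilon_{g,n}\text{ of an element of }P_g. \tag{7.1}$$
In particular, $x^f$ takes at least $n$ values. Since $n$ is arbitrary, $x^f$ and $y^f$ are limit periodic, and $x^f$ is not periodic.

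Now let $\epsilon>0$. Choose $n>2/\epsilon$ and $g$ as above, and put $\delta=\delta_{g,n}-\|f-g\|$. Let $\tilde g\in\mathcal C$ satisfy $\|\tilde g-f\|\le\delta$, and let $(x,y)$ be $(\tilde g,M)$-good on $[0,T]$. By Theorem 1.2, the set $E$ of irregular indices in $[0,T]$ has at most $(Q_{g,n}+N)(1+M)$ elements. By (P) and (7.1), on every interval in $[0,T]\setminus E$ the pair $(x,y)$ is within $2\epsilon_{g,n}<\epsilon$ of some pair $(\sigma^sx^f,\sigma^ty^f)$. Thus $f$ has (TP).

By Lemma 7.1, $f$ has no periodic optimal pair. In particular, $\mathcal F\cap\mathcal A=\emptyset$. By Proposition 1.1 and Baire's theorem, $\mathcal F$ is dense in $\mathcal G$ and $\mathcal A$ is closed. Hence $\mathcal A$ is nowhere dense in $\mathcal G$. Theorem 1.4 is proved.

## 8. Proof of Theorem 1.5

Let $o\in X$ and $A\in Y$ be isolated points. Choose a continuous function $\tau:X\to[-1,1]$ which vanishes at $o$ and takes both values $\pm1$. Define three more continuous functions:

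- $\alpha(\xi)=0$ if $\xi=o$, and $\alpha(\xi)=1$ otherwise;
- $\beta(\eta,\eta')=2$ if $\eta=\eta'=A$, and $\beta(\eta,\eta')=-1$ otherwise;
- $\gamma(\eta,\eta')=1$ if $\eta\ne A$ and $\eta'\ne A$, and $\gamma(\eta,\eta')=0$ otherwise.

Put
$$f(\xi,\xi',\eta,\eta')=\tau(\xi)\beta(\eta,\eta')+2|\tau(\xi')-\tau(\xi)|+\tfrac12\alpha(\xi)-\gamma(\eta,\eta').$$

For $B\in Y\setminus\{A\}$, call a sequence $y^*\in Y^{\mathbb Z}$ *$B$-balanced* if it is a concatenation of the words $AAB$ and $ABA$. Along such a sequence $\gamma=0$. Also $\beta(y^*_j,y^*_{j+1})=S_{j+1}-S_j$ for some numbers $S_j\in[-2,2]$, which vanish at the start of each word. Hence
$$f(\xi,\xi',y^*_j,y^*_{j+1})\ge S_{j+1}\tau(\xi')-S_j\tau(\xi)+\tfrac12\alpha(\xi). \tag{8.1}$$
Since $f(o,o,\cdot,\cdot)=-\gamma$, the pair $(o,y^*)$ is optimal. So $f\in\mathcal G$.

*Step 1: optimal pairs of $f$ and of nearby functions.* Let $(x,y)\in\mathcal N(f)$, and fix a balanced sequence $y^*$. By Lemma 3.1, $J^f_{a,b}(x,y^*)\le J^f_{a,b}(o,y)+24\|f\|$. With (8.1), this gives $\sum_i\alpha(x_i)<\infty$.

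Take $n$ so large that $x_i=o$ for $|i|\ge n-2$. Let $y'$ be equal to $y^*$ on $[-n+2,n-2]$, to $A$ at $\pm(n-1)$, and to $y$ at $\pm n$. By (8.1) and optimality,
$$\tfrac12\sum_i\alpha(x_i)\le J^f_{-n,n}(x,y')\le J^f_{-n,n}(x,y)\le J^f_{-n,n}(o,y)=-\sum_{i=-n}^{n-1}\gamma(y_i,y_{i+1}).$$
Therefore
$$x_i=o,\quad\gamma(y_i,y_{i+1})=0\qquad\text{for all }i. \tag{8.2}$$

For $i=0$, these conditions define an open subset of $\Sigma$. By (2.2), compactness and shift invariance, there is $\delta\in(0,1/8]$ such that (8.2) holds for all optimal pairs of every function in
$$\mathcal U=\{g\in\mathcal G:\|g-f\|<\delta\}.$$
This set is nonempty and open in $\mathcal G$. Fix $g\in\mathcal U$ and $(o,y)\in\mathcal N(g)$.

*Step 2: the second player is indifferent between two loops.* The sequence $\beta(y_i,y_{i+1})$ is not eventually constant. Otherwise the first player could move to a point where $\tau=\pm1$ has the sign opposite to that of $\beta$. He would gain at least $\frac12-2\delta>0$ at each step of an arbitrarily long stay, contrary to optimality. By (8.2), $y$ therefore contains a block
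$$A\,A\,B_1\,A\,B_2\cdots A\,B_k\,A\,A,\qquad k\ge1,\quad B_j\ne A .$$

Put $h=g(o,o,\cdot,\cdot)$, $\mu=h(A,A)$ and $H=\max_{\eta\in Y}[h(A,\eta)+h(\eta,A)]$. Then $H\ge2\mu$. By optimality, each $B_j$ attains the maximum $H$. So the block yields $2\mu+kH$, while $(k+1)H$ is available with the same length and endpoints. Hence $H=2\mu$.

Let $B=B_1$ and $u(\eta)=h(A,\eta)-\mu$. We claim that
$$h(\eta,\eta')\le\mu+u(\eta')-u(\eta), \tag{8.3}$$
with equality at $(A,A)$, $(A,B)$ and $(B,A)$. For $\eta=A$, (8.3) is an identity. For $\eta'=A$, it follows from $H=2\mu$, with equality when $\eta=B$. In the remaining case, the left-hand side is at most $-1+\delta$ and the right-hand side is at least $-3\delta$.

*Step 3: many optimal pairs.* Let $y^*$ be any $B$-balanced sequence. By (8.3), on every interval $y^*$ is a best reply to $o$ in the game $g$, among the sequences with its endpoints.

Conversely, let $x'$ have both endpoints equal to $o$ and exactly $k$ terms different from $o$. It differs from the constant sequence $o$ in at most $2k$ steps. By (8.1),
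$$J^g(x',y^*)-J^g(o,y^*)\ge k/2-4k\delta\ge0 .$$
Thus $(o,y^*)\in\mathcal N(g)$ for every $B$-balanced sequence $y^*$.

In particular, this holds for the periodic sequences obtained by repeating the word $AAB$ and by repeating the word $AABABA$. These are not shifts of each other. By Lemma 7.1, $g$ does not have (TP). Theorem 1.5 is proved.

## References

[1] M. Akian, S. Gaubert and S. Vannucci, *Ambitropical geometry, hyperconvexity and zero-sum games*, arXiv:2108.07748.

[2] A. Cohen and A. Zitridis, *Turnpike estimates and limiting behavior for N-player differential games under displacement monotonicity*, arXiv:2611.31906.

[3] A. Fathi, *Théorème KAM faible et théorie de Mather sur les systèmes lagrangiens*, C. R. Acad. Sci. Paris Sér. I Math. **324** (1997), 1043–1046.

[4] V. Kolokoltsov and W. Yang, *Turnpike theorems for Markov games*, Dyn. Games Appl. **2** (2012), 294–312.

[5] A. Leizarowitz, *Infinite horizon autonomous systems with unbounded cost*, Appl. Math. Optim. **13** (1985), 19–43.

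[6] R. Mañé, *Lagrangian flows: the dynamics of globally minimizing orbits*, Bol. Soc. Brasil. Mat. **28** (1997), 141–153.

[7] H. Tong, *Some characterizations of normal and perfectly normal spaces*, Duke Math. J. **19** (1952), 289–292.

[8] E. Trélat and C. Zhang, *Integral and measure-turnpike properties for infinite-dimensional optimal control systems*, Math. Control Signals Systems **30** (2018), Article 3.

[9] E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342.

[10] P. Walters, *An Introduction to Ergodic Theory*, Springer, New York, 1982.

[11] A. J. Zaslavski, *Optimal programs on infinite horizon 1, 2*, SIAM J. Control Optim. **33** (1995), 1643–1686.

[12] A. J. Zaslavski, *The turnpike property for dynamic discrete time zero-sum games*, Abstr. Appl. Anal. **4** (1999), 21–48.

[13] A. J. Zaslavski, *The existence and structure of approximate solutions of dynamic discrete time zero-sum games*, J. Nonlinear Convex Anal. **12** (2011), 49–68.

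[14] A. J. Zaslavski, *Two turnpike results for dynamic discrete time zero-sum games*, J. Nonlinear Convex Anal. **14** (2013), 687–717.

[15] A. J. Zaslavski, *Discrete-Time Optimal Control and Games on Large Intervals*, Springer, Cham, 2017.
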